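# Multi-Class Kernel Learning: A Short Proof of the Fast Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-class kernel classifiers with a smooth loss satisfy a generalization bound whose complexity term is $1/n$ up to logarithmic factors. Existing arguments rely on local Rademacher complexity, chaining and concentration for empirical processes. We give a short, self-contained proof that uses none of these tools. A Gaussian perturbation of the weights controls one level set of the loss, and a harmonic sum over the levels gives the bound. This proves the main theorem of *Multi-Class Kernel Learning: Fast Rate and Algorithms* in full, for both the 0-1 risk and the surrogate risk. It also lowers the complexity term to $\mathcal O(\log(Kn)\log n/n)$ for $K$ classes and every $\ell_{2,p}$ constraint with $1\le p\le2$.

## 1. Introduction

A generalization bound for multi-class classification should decay quickly with the sample size $n$ and grow slowly with the number of classes $K$. Theorem 2 of *Multi-Class Kernel Learning: Fast Rate and Algorithms* (Anonymous; see also Li et al., 2018), which we call the source paper, states such a bound for smooth losses. Its complexity term is $\xi^2(K)\log^3 n/n$, where $\xi(K)$ ranges from order $\log K$ to order $\sqrt K$ according to the norm constraint. Its derivation rests on several substantial results about empirical processes.

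In this paper we obtain the theorem directly. The square root of a smooth non-negative loss is Lipschitz, so a level set at height $u$ can be compared with nearby level sets after the scores are perturbed by order $\sqrt u$. The classical Gaussian argument for margin bounds then controls this level set with an error of about $1/(un)$. Summing over $u$ costs one logarithm.

The contributions are: 1) a complete proof whose probabilistic tools are Markov's inequality, Jensen's inequality, and the shift formula and tail bound for Gaussians; 2) an explicit bound that is logarithmic in $K$ for all $p\in[1,2]$ and saves a factor $\log n$.

## 2. Related Work

### 2.1. Multi-Class Classification Bounds

Koltchinskii and Panchenko (2002) proved a margin bound of order $K^2/\sqrt n$. Lei et al. (2015) reduced the dependence on $K$ under $\ell_{2,p}$ constraints, still at rate $1/\sqrt n$.

### 2.2. Local Rademacher Complexity

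Localization (Bousquet, 2002; Bartlett et al., 2005) is the usual route to faster rates. Srebro, Sridharan, and Tewari (2010) applied it to smooth losses, starting from the self-bounding inequality that we also use. The source paper builds on their key lemma. Reeve and Kabán (2020) extended their method to vector-valued predictors. Theirs is the simplest complete argument we know for a multi-class surrogate-risk bound of this type, and Section 4.3 compares it with ours.

### 2.3. Margin Bounds

**Gaussian Perturbation.** The method behind our Theorem 1 is the PAC-Bayesian margin argument of Langford and Shawe-Taylor (2002) and McAllester (2003), with an exponential moment as in Catoni (2007). Structured and multi-class versions appear in McAllester (2007), Neyshabur et al. (2018), and Biggs and Guedj (2022). We claim no novelty for this method. Lemire Paquin et al. (2026) derandomize PAC-Bayesian bounds for smooth losses by a different route, at rate $1/\sqrt n$.

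**Level Sets.** Reducing a real-valued loss to its level sets is classical (Vapnik, 1998). Cortes, Mohri, and Suresh (2021) do so with a fixed additive gap between population and empirical levels. Multiplicative gaps occur in work on restricted isometries (Haviv & Regev, 2016). Our contribution is to combine these ideas, using smoothness to match the Gaussian noise to each level.

## 3. Notations and Preliminaries

Let $\mathcal Y=\{1,\dots,K\}$ with $K\ge2$. The sample $\mathcal S=(z_1,\dots,z_n)$ is i.i.d. from a distribution $\mu$ on $\mathcal X\times\mathcal Y$, and $\hat\mu$ is its empirical distribution. A scoring rule $h$ has margin
$$\rho_h(z)=h(\mathbf x,y)-\max_{j\ne y}h(\mathbf x,j),\qquad z=(\mathbf x,y),$$
and 0-1 risk $L(h)=\mu(\rho_h\le0)$.

Let $\kappa$ be a Mercer kernel with $\kappa(\mathbf x,\mathbf x)\le\vartheta$. Its expansion gives a measurable feature map $\phi$ into the square-summable sequences, with $\|\phi(\mathbf x)\|_2^2\le\vartheta$. For $\mathbf w=(\mathbf w_1,\dots,\mathbf w_K)$, put $h_{\mathbf w}(\mathbf x,j)=\langle\mathbf w_j,\phi(\mathbf x)\rangle$ and $\|\mathbf w\|_{2,p}=(\sum_j\|\mathbf w_j\|_2^p)^{1/p}$. The hypothesis space is
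$$\mathcal H_{p,\kappa}=\{h_{\mathbf w}:\|\mathbf w\|_{2,p}\le1\},\qquad 1\le p\le2,$$
and $q$ is the dual exponent of $p$. Since $\|\mathbf w\|_{2,2}\le\|\mathbf w\|_{2,p}$, we have $\mathcal H_{p,\kappa}\subseteq\mathcal H_{2,\kappa}$.

The loss $\ell:\mathbb R\to\mathbb R$ satisfies $\ell(t)\ge1_{t\le0}$ and is $\zeta$-smooth, meaning that $\ell'$ is $\zeta$-Lipschitz. We take $\zeta,\vartheta>0$. Write $\ell_h=\ell\circ\rho_h$, and let $L(\ell_h)$ and $\hat L(\ell_h)$ be its means under $\mu$ and $\hat\mu$. As in the source paper, $\ell_h\le d$ for $h\in\mathcal H_{p,\kappa}$. We do not need its assumptions that $\ell$ is decreasing and has a zero.

We use two standard facts and include their proofs.

**Smoothness.** For all $s,t$,
$$0\le\ell(t+s)\le\ell(t)+\ell'(t)s+\tfrac{\zeta}{2}s^2.$$
The quadratic in $s$ is non-negative, so $\ell'(t)^2\le2\zeta\ell(t)$. Substituting this back gives $\sqrt{\ell(t+s)}\le\sqrt{\ell(t)}+\sqrt{\zeta/2}\,|s|$. A margin changes by at most twice the largest change in a score. Hence any two scoring rules satisfy
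$$\Big|\sqrt{\ell_h(z)}-\sqrt{\ell_{h'}(z)}\Big|\le\sqrt{2\zeta}\,\max_j|h(\mathbf x,j)-h'(\mathbf x,j)|.\tag{1}$$

**Gaussian Shift.** Let $\mathbf g=(\mathbf g_1,\dots,\mathbf g_K)$ be an array of independent standard normal variables, one for each weight coordinate. For square-summable $\mathbf a$, the series $\langle\mathbf g,\mathbf a\rangle$ converges almost surely and has law $N(0,\|\mathbf a\|_{2,2}^2)$. We define $h_{\mathbf v}$ for an arbitrary array $\mathbf v$ by the same series as before, with value $0$ where a series diverges. It is then jointly measurable in $\mathbf v$ and $\mathbf x$.

For bounded measurable $F$, the Cameron–Martin formula reads
$$\mathbb E\,F(\mathbf g)=\mathbb E\Big[F(\mathbf g+\mathbf a)\,e^{-\langle\mathbf g,\mathbf a\rangle-\|\mathbf a\|_{2,2}^2/2}\Big].\tag{2}$$
If $F$ depends on finitely many coordinates, this is a change of variables in those coordinates, and the others contribute an independent factor of mean one. The two sides thus define probability measures that agree on cylinder sets, so they are equal.

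## 4. Sharper Generalization Bounds

We first treat one level set of the loss and then sum over the levels.

### 4.1. A Bound for One Level Set

**Theorem 1.** *Fix $\varepsilon,u>0$ and $\delta\in(0,1)$. Put $\lambda=1+\varepsilon$ and $A=2\zeta\vartheta\varepsilon^{-3}\log(2Kn)$. With probability at least $1-\delta$, every $h\in\mathcal H_{2,\kappa}$ satisfies*
$$\mu(\ell_h\ge\lambda^4u)\le\lambda\left[\hat\mu(\ell_h\ge u)+\frac1n\Big(2+\frac{\log(1/\delta)}{\varepsilon}+\frac Au\Big)\right].$$

*Proof.* Set $\sigma^2=u/(2\varepsilon A)$. For an array $\mathbf v$, define
$$E_{\mathbf v}=\{z:\ell_{h_{\mathbf v}}(z)\ge\lambda^2u\},\qquad \Phi(\mathbf v)=\varepsilon n\Big(\frac{\mu(E_{\mathbf v})}{\lambda}-\hat\mu(E_{\mathbf v})\Big).$$
For fixed $\mathbf v$, the count $n\hat\mu(E_{\mathbf v})$ is binomial. Since $1-e^{-\varepsilon}\ge\varepsilon/\lambda$,
$$\mathbb E_{\mathcal S}\,e^{-\varepsilon n\hat\mu(E_{\mathbf v})}=\big(1-(1-e^{-\varepsilon})\mu(E_{\mathbf v})\big)^n\le e^{-\varepsilon n\mu(E_{\mathbf v})/\lambda}.$$
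Thus $\mathbb E_{\mathcal S}\,e^{\Phi(\mathbf v)}\le1$. By Fubini's theorem and Markov's inequality, $\mathbb E_{\mathbf g}\,e^{\Phi(\sigma\mathbf g)}\le1/\delta$ with probability at least $1-\delta$ over $\mathcal S$.

Fix such a sample, and take any $h=h_{\mathbf w}$ with $\|\mathbf w\|_{2,2}\le1$. Formula (2) with $\mathbf a=\mathbf w/\sigma$, followed by Jensen's inequality, gives
$$\log\frac1\delta\ \ge\ \log\mathbb E_{\mathbf g}\,e^{\Phi(\sigma\mathbf g)}\ \ge\ \mathbb E_{\mathbf g}\,\Phi(\mathbf w+\sigma\mathbf g)-\frac1{2\sigma^2}.\tag{3}$$

It remains to remove the noise. Fix $z=(\mathbf x,y)$. By (1) and the Gaussian tail bound, replacing $\mathbf w$ by $\mathbf w+\sigma\mathbf g$ changes $\sqrt{\ell_h(z)}$ by more than $\varepsilon\sqrt u$ with probability at most
$$\mathbb P_{\mathbf g}\Big(\sqrt{2\zeta}\,\sigma\max_j|\langle\mathbf g_j,\phi(\mathbf x)\rangle|>\varepsilon\sqrt u\Big)\le2K\exp\Big(-\frac{\varepsilon^2u}{4\zeta\vartheta\sigma^2}\Big)=\frac1n.$$
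The numbers $\sqrt u$, $\lambda\sqrt u$ and $\lambda^2\sqrt u$ are at least $\varepsilon\sqrt u$ apart. Therefore
$$1_{\ell_h(z)\ge\lambda^4u}-\frac1n\ \le\ \mathbb P_{\mathbf g}(z\in E_{\mathbf w+\sigma\mathbf g})\ \le\ 1_{\ell_h(z)\ge u}+\frac1n.$$
Integrating the left inequality against $\mu$ and the right one against $\hat\mu$ yields
$$\mathbb E_{\mathbf g}\,\Phi(\mathbf w+\sigma\mathbf g)\ge\varepsilon n\Big(\frac{\mu(\ell_h\ge\lambda^4u)}{\lambda}-\hat\mu(\ell_h\ge u)-\frac2n\Big).$$
Insert this in (3) and use $1/(2\sigma^2)=\varepsilon A/u$. □

For the 0-1 risk, one level already suffices. Take $u=\lambda^{-4}$, and note that $L(h)\le\mu(\ell_h\ge1)$ and $\hat\mu(\ell_h\ge u)\le\hat L(\ell_h)/u$. Theorem 1 then gives
$$L(h)\le\lambda^5\Big[\hat L(\ell_h)+\frac{2+\varepsilon^{-1}\log(1/\delta)+A}{n}\Big].$$
This complexity term has order $\log(Kn)/n$ and does not involve $d$.

### 4.2. The Generalization Bound

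We now prove the main theorem of the source paper. That theorem is stated for $L(h)$ and $k>\max(1,\sqrt2/(2d))$, while its proof addresses the larger quantity $L(\ell_h)$. We cover both risks and all $k>1$.

**Theorem 2.** *Let $1\le p\le2$, $k>1$, $\delta\in(0,1)$ and $n\ge2$. With probability at least $1-\delta$, every $h\in\mathcal H_{p,\kappa}$ satisfies*
$$L(h)\le L(\ell_h)\le\max\left\{\frac k{k-1}\hat L(\ell_h),\ \hat L(\ell_h)+\frac{c_{d,\vartheta,\zeta,k}\,\xi^2(K)\log^3n}{n}+\frac{c_\delta}{n}\right\},$$
*where $c_{d,\vartheta,\zeta,k}$ depends only on its subscripts, $c_\delta=1+\log^2(1/\delta)$, and*
$$\xi(K)=\begin{cases}\sqrt e\,(4\log K)^{1+\frac1{2\log K}},&q\ge2\log K,\\[2pt](2q)^{1+\frac1q}K^{\frac1q},&\text{otherwise.}\end{cases}$$
*The same holds with $\log(2Kn)\log(en)$ in place of $\xi^2(K)\log^3n$.*

*Proof.* The first inequality follows from $\ell(t)\ge1_{t\le0}$. For the second, apply Theorem 1 at the levels $u_i=id/n$, $i=1,\dots,n$, each with failure probability $\delta/n$. These levels satisfy
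$$a-\frac dn\le\frac dn\sum_{i=1}^n1_{a\ge u_i}\le a\quad(0\le a\le d),\qquad\quad\frac dn\sum_{i=1}^n\frac1{u_i}=\sum_{i=1}^n\frac1i\le\log(en).$$
Add the $n$ resulting inequalities with weight $d/n$, using $a=\ell_h(z)/\lambda^4$ on the left and $a=\ell_h(z)$ on the right. This gives
$$L(\ell_h)\le\lambda^5\Big[\hat L(\ell_h)+\frac Bn\Big],\qquad B=3d+\frac d\varepsilon\log\frac n\delta+A\log(en).\tag{4}$$

To put (4) in the stated form, choose $\varepsilon$ so that $\lambda^5=1+\frac1{2k}$. Since $\lambda^5\le\frac32$ and $1+\frac1k\le\frac k{k-1}$,
$$L(\ell_h)\le\frac12\Big(1+\frac1k\Big)\hat L(\ell_h)+\frac12\Big(\hat L(\ell_h)+\frac{3B}n\Big)\le\max\Big\{\frac k{k-1}\hat L(\ell_h),\ \hat L(\ell_h)+\frac{3B}n\Big\}.$$
From $\frac{3d}{\varepsilon}\log\frac1\delta\le\frac{9d^2}{4\varepsilon^2}+\log^2\frac1\delta$ we get
$$3B\le c_{d,\vartheta,\zeta,k}\log(2Kn)\log(en)+c_\delta.$$
Finally, $\xi(K)\ge2\log K$. This is immediate in the first case and follows from $K^{1/q}\ge(\log K)/q$ in the second. Hence, for $K,n\ge2$, the product $\log(2Kn)\log(en)$ is at most an absolute constant times $\xi^2(K)\log^3n$. □

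For $n=1$ the bound on $L(h)$ is trivial, because $c_\delta\ge1$. The square in $c_\delta$ serves only to make it independent of $d$ and $k$. The explicit bound (4) is linear in $\log(1/\delta)$.

The conclusion can also be made simultaneous in $k$. Apply (4) for each integer $m\ge2$, with $\lambda^5=1+\frac1{2m}$ and failure probability $2^{-m}\delta$, and take $m=\lceil k\rceil$. The extra term in $B$ is absorbed by $c_{d,\vartheta,\zeta,k}$.

### 4.3. Comparison with Related Work

**The Source Paper.** Its argument combines five results:

- concentration of the empirical Rademacher complexity;
- a global multi-class complexity bound;
- a localization theorem;
- the sub-root property of the local complexity;
- the smooth-loss lemma of Srebro et al. (2010), itself proved through Dudley's integral, covering numbers and fat-shattering dimension.

Our proof uses none of them. For $p=2$ it also improves the complexity term from $K\log^3n/n$ to $\log(Kn)\log n/n$.

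We do not reprove that paper's intermediate Theorem 1, because it fails as stated. It localizes by $L(\ell_h^2)\le r$, whereas the lemma it invokes localizes by $\hat L(\ell_h)\le r$. For a counterexample, take $K=p=2$, $\ell(t)=(1-t)_+^2$ and $\phi(x)=e_0+e_x$, with $x$ uniform on $\{1,\dots,n\}$ and $y=1$. Here $\zeta=\vartheta=2$ and $d=9$. For $b=n^{-1/4}$ and $\tau\in\{\pm1\}^n$, the weights
$$\mathbf w_1=-\mathbf w_2=\tfrac12\Big((1-b)e_0-n^{-1/2}\sum_x\tau_xe_x\Big)$$
are feasible. Their loss is $(b+\tau_x/\sqrt n)^2$, so $L(\ell_h^2)\le r:=16/n$. On average at least $n/e$ points occur exactly once in the sample. Choosing each $\tau_x$ to match the sum of the Rademacher signs at $x$ shows that the local complexity is at least $(2/e)n^{-3/4}$. The claimed estimate, for fixed $\delta$, is $\mathcal O(\log^{3/2}n/n)$. Our Theorem 2 shows that the paper's main conclusion is nevertheless correct.

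**Local Contraction Bounds.** On $\mathcal H_{2,\kappa}$, Theorem 1 of Reeve and Kabán (2020) gives a complexity term of order $\log^3(Kn)/n$. Its proof uses covering numbers, a minoration inequality of Srebro et al. (2010), and the localization theory of Bousquet (2002). That approach covers general function classes and gives a constant linear in $k$. Ours uses the Hilbert space structure and gives a constant of order $k^3$. The source theorem leaves the dependence on $k$ unspecified.

**Margin Bounds.** Srebro et al. (2010, Section 5.1) deduce fast margin bounds from their theorem on smooth losses. Our proof runs in the opposite direction. For kernel classes, the elementary margin argument, applied at each level, yields the bound for smooth losses.

## 5. Conclusion

We proved the fast-rate bound for multi-class kernel learning from one Gaussian perturbation estimate and a harmonic sum. The proof is self-contained, covers both the 0-1 and surrogate risks, and gives logarithmic dependence on the number of classes throughout $1\le p\le2$.

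## References

Anonymous. Multi-class kernel learning: Fast rate and algorithms. Manuscript.

Bartlett, P. L., Bousquet, O., and Mendelson, S. Local Rademacher complexities. *The Annals of Statistics*, 33(4):1497–1537, 2005.

Biggs, F. and Guedj, B. On margins and derandomisation in PAC-Bayes. In *AISTATS*, 2022. arXiv:2107.03955.

Bousquet, O. *Concentration Inequalities and Empirical Processes Theory Applied to the Analysis of Learning Algorithms*. PhD thesis, École Polytechnique, 2002.

Catoni, O. *PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning*. IMS, 2007.

Cortes, C., Mohri, M., and Suresh, A. T. Relative deviation margin bounds. In *ICML*, 2021. arXiv:2006.14950.

Haviv, I. and Regev, O. The restricted isometry property of subsampled Fourier matrices. In *SODA*, 2016.

Koltchinskii, V. and Panchenko, D. Empirical margin distributions and bounding the generalization error of combined classifiers. *The Annals of Statistics*, 30:1–50, 2002.

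Langford, J. and Shawe-Taylor, J. PAC-Bayes & margins. In *NIPS*, 2002.

Lei, Y., Dogan, Ü., Binder, A., and Kloft, M. Multi-class SVMs: From tighter data-dependent generalization bounds to novel algorithms. In *NIPS*, 2015.

Lemire Paquin, A., Chaib-Draa, B., and Giguère, P. Smoothness-based derandomization of PAC-Bayes bounds. arXiv:2606.19105, 2026.

Li, J., Liu, Y., Yin, R., Zhang, H., Ding, L., and Wang, W. Multi-class learning: From theory to algorithm. In *NeurIPS*, 2018.

McAllester, D. Simplified PAC-Bayesian margin bounds. In *COLT*, 2003.

McAllester, D. Generalization bounds and consistency for structured labeling. In *Predicting Structured Data*. MIT Press, 2007.

Neyshabur, B., Bhojanapalli, S., and Srebro, N. A PAC-Bayesian approach to spectrally-normalized margin bounds for neural networks. In *ICLR*, 2018.

Reeve, H. W. J. and Kabán, A. Optimistic bounds for multi-output prediction. In *ICML*, 2020. arXiv:2002.09769.

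Srebro, N., Sridharan, K., and Tewari, A. Smoothness, low noise and fast rates. In *NIPS*, 2010. Section numbers refer to the extended version, arXiv:1009.3896.

Vapnik, V. *Statistical Learning Theory*. Wiley, 1998.
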